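\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
\Large Optimal estimation of the root of a population tree\\ from SNP allele frequencies
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The root of a population tree is identifiable from SNP frequencies without an outgroup, even though the ancestral frequencies are unknown. We determine how accurately it can be located. Consider $m$ populations and $n\gtrsim\log^3m$ SNPs, and let $\eta$ be of order $\sqrt{\log m/n}$. Let $\tau$ be the second moment of the ancestral frequencies, and $g$ the length of the longest edge near the root. We give a polynomial-time estimator that finds the distance from the root to every population with relative error of order $\eta$ and additive error of order
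\[\rho=\eta g+\eta\sqrt{g\tau}+\eta^2\tau .\]
It needs no knowledge of the tree and no upper or lower bound on the edge lengths. With high probability it reports no false clade, and outside a ball of radius of order $\rho$ around the root, the unknown ancestral frequencies do not affect its guaranteed resolution.

Lower bounds show that all three terms of $\rho$ are necessary. The two terms containing $\tau$ are necessary even if the unrooted tree is known.
\end{abstract}

\section{Introduction}

Population histories are often inferred by fitting a tree or a graph to second moments of allele frequencies \citep{Patterson,Pickrell}. The usual statistics involve only differences between populations. They carry no information about the root, which is therefore placed with an outgroup. \citet{vW} showed that the outgroup can be dispensed with.

To describe their result, let $X^k=(X^k_1,\dots,X^k_m)$ hold the frequencies of SNP $k$ in $m$ populations, $k=1,\dots,n$. If the populations are the leaves of a tree with root $r$, then
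\begin{equation}\label{model}
X_i^k=C_r^k+\sum_{e\in\Gamma_{ri}}C_e^k .
\end{equation}
Here $C_r^k$ is the ancestral frequency, $C_e^k$ is the change along the edge $e$, and $\Gamma_{ri}$ is the path from $r$ to $i$. Let $\mathcal V$ subtract from each entry of a matrix the mean of all entries, and put
\[\widehat V=\mathcal V\Big(\frac1n\sum_kX^k(X^k)^\top\Big),\qquad V=\E(\widehat V).\]
\citet[Theorem 5]{vW} prove that $V$ determines the rooted tree. The proof of their Theorem 7 gives
\begin{equation}\label{old}
\E\|\widehat V-V\|_F\le4m\sqrt{tC/n},
\end{equation}
where $t$ is the range of dependence between SNPs and $C$ bounds the fourth moments of the frequencies.

This leaves open how well the root can be located from $n$ SNPs. The difficulty is that $C_r^k$ is unknown, and is typically much larger than the changes along the edges. It cannot be removed by taking differences, since that also removes the root.

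Finite-sample guarantees are available for unrooted trees and for trees with a known root. They include the short quartet methods of \citet{ESSW}, the results for Gaussian trees of \citet{Choi} (bounded depth) and \citet{MRS} (balanced trees), and the work on network delays of \citet{BRR}. For substitution models, \citet{DMRb} and \citet{MHR} return reliable partial trees without bounds on the edge lengths. \citet{Zhai} root population trees without an outgroup, using a model with fixation. We are not aware of earlier minimax bounds for the position of the root in \eqref{model}.

Our aim is to replace identifiability and \eqref{old} by a finite-sample theorem that holds for every tree (Theorem~\ref{main}), and to show that it is optimal (Theorem~\ref{lower}). The estimator rests on two known ideas. One is to reach deep vertices by averaging over their descendants \citep{Mossel,DMRa,Roch}. The other is to assemble a tree from local quartets by a closure rule \citep{ESSW}. What we add is a linear program that finds the averages without first finding the tree, and a one-sided statistic for the direction of the root.

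\paragraph{Notation}
The tree $T$ has leaves $1,\dots,m$, $m\ge2$, and every inner vertex has at least two children. Edge lengths $\ell_e$ are non-negative. The unrooted tree is $U$. If $r$ has two children, then its two edges form a single edge of $U$, and $r$ is a point on that edge. The path between two points is $[p,q]$, its length is $|pq|$, and $\delta_i=|ri|$. The \emph{subtrees at} a vertex $u$ of $U$ are the components of $U-u$.

A \emph{clade} is the set of leaves below an inner vertex $v\ne r$ of $T$. Its \emph{stem} is the length of the edge above $v$, and its \emph{depth} is $|rv|$. The $i$th unit vector is $e_i$, and a \emph{contrast} is a vector whose entries sum to zero. The letter $K$ denotes a universal constant that may change from line to line.

\section{Estimation of the root}

We assume \eqref{model}, with real variables that satisfy the following.
\begin{enumerate}[({A}1)]
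\item The edges can be ordered so that, for every $k$, each $C_e^k$ has conditional mean zero given $C_r^k$ and the earlier increments.
\item The SNPs are divided into two independent halves of size $n/2$. Each half can be partitioned into $t$ classes of mutually independent SNPs.
\item In each half, the average of $\E(C_e^k)^2$ is $\ell_e$, and the average of $\E(C_e^k)^4$ is at most $\kappa\ell_e^2$. In the second half, the average of $\E(C_r^k)^2$ is $\tau$, and the average of $\E(C_r^k)^4$ is at most $\kappa\tau^2$.
\end{enumerate}
Condition (A1) is weaker than the independence of increments in the tree model of \citet{vW}. Conditions (A2) and (A3) ask for more than \eqref{old} does: mutual independence, two halves with the same edge lengths, and fourth moments bounded relative to the variances. Suppose the SNPs are identically distributed, and those up to position $k$ are always independent of those from position $k+t$ on. Then (A2) holds after discarding $t-1$ SNPs in the middle, and the halves have the same moments.

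\begin{example}
Let the SNPs be identically distributed, and let the frequency follow the Wright--Fisher diffusion $dX=\sqrt{X(1-X)}\,dW$ along the tree. Then (A1) holds. Put $h=\min_i\E[X_i(1-X_i)]$. As $X(1-X)$ is a supermartingale, an edge of duration $s$ has $\ell_e\ge hs$, while It\^o's formula gives $\E C_e^4\le3s^2/16$. Also $\E C_r^4\le\tau$ and $\tau\ge h^2$. Thus (A3) holds with $\kappa=h^{-2}$.
\end{example}

Fix an error probability $\alpha\in(0,1)$, and put
\[\eta=102\sqrt{\frac{\kappa t\log(m/\alpha)}{n}},\qquad J=\log_2(2m).\]
The bounds depend on the edges near the point of interest. For a point $p$ of $U$, define
\[g_p=\max_e\Big(\ell_e-\frac{|pe|}{J}\Big),\qquad G_p=(1+\eta J)\,g_p,\]
where the maximum is over the edges of $U$, and $|pe|$ is the distance from $p$ to $e$. So $g_p$ is at most the length of the longest edge, and $G_p\le2g_p$ once $n\ge K\kappa t\log(m/\alpha)\log^2m$. Finally, let
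\begin{equation}\label{rho}
\rho=\eta G_r+\eta\sqrt{G_r\tau}+\eta^2\tau .
\end{equation}

\begin{theorem}\label{main}
There are universal constants $\eta_0>0$ and $K$ with the following property. The estimator of Section~\ref{est} runs in polynomial time, and uses only the two halves of the data and $\kappa,t,\alpha$. If (A1)--(A3) hold and $\eta\le\eta_0$, then with probability at least $1-\alpha$:
\begin{enumerate}[(i)]
\item $0\le\delta_i-\widehat\delta_i\le K(\rho+\eta\delta_i)$ for all $i$;
\item every reported set is a clade of $T$;
\item the clade below $v$ is reported whenever its stem exceeds $K\eta G_v$ and its depth exceeds $K\rho$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pfmain}. The vector $(\delta_i)$ determines the position of the root, since $\max_i\big||pi|-|qi|\big|=|pq|$ for any points $p,q$ of $U$. Note that $\tau$ enters (iii) only through the depth. The theorem allows multifurcations and arbitrarily short or long edges.

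\begin{corollary}\label{cor}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item Suppose all stems are at least $f>0$ and all edges of $U$ have length at most $g$. The rooted topology is recovered with probability at least $1-\alpha$ if
\[n\ge K\kappa t\log(m/\alpha)\Big(\frac{g(g+\tau)}{f^2}+\log^2m\Big).\]
\item Let $H=\max_i\delta_i$ and $\eta\le\eta_0$. There is an estimator $\widetilde V$ with $\|\widetilde V-V\|_F\le Km(\rho+\eta H)$, with probability at least $1-\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), we have $G_p\le2g$, and the depth of a clade is at least its stem. Both thresholds in Theorem~\ref{main}(iii) are then smaller than $f$. For (ii), $V$ is the image under $\mathcal V$ of the matrix with entries $(\delta_i+\delta_j-|ij|)/2$. Substitute $\widehat\delta_i$, $\widehat\delta_j$ and the estimate of $|ij|$ from Section~\ref{est}, whose error is at most $\eta|ij|$ by \eqref{acc}. As $\mathcal V$ is an orthogonal projection, it does not increase the Frobenius norm of the error.
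\end{proof}

In \eqref{old}, $\sqrt C\ge\tau+H$. Apart from the factor $\sqrt{\kappa\log(m/\alpha)}$, part (ii) thus replaces $\tau$ by $\sqrt{g_r\tau}+g_r$ for large $n$.

The gain is not only a matter of analysis. If $i$ and $j$ are on different sides of the root, then $\widehat V_{ii}-\widehat V_{ij}$ is the natural estimate of $\delta_i$. For independent centred Gaussian SNPs, its variance is at least $\tau\delta_i/n$. Take the deepest leaf of a caterpillar tree with edges of length $g$, and let $\tau\ge m^2g$. This variance is then at least of order $mg\tau/n$, whereas the squared error in Theorem~\ref{main} is of order $g\tau\log(m)/n$ for large $n$.

We turn to optimality. Call a goal \emph{unattainable} on a family of models if no procedure meets it with probability at least $1-\alpha$ under every member of the family.

\begin{theorem}\label{lower}
Let $m\ge9$, $\kappa\ge3$, $\alpha\le1/4$ and $\eta\le1$. Fix $g>0$ and $\tau\ge0$, and put $\rho_*=\eta g+\eta\sqrt{g\tau}+\eta^2\tau$. Consider the models satisfying (A1)--(A3) in which the edges of $U$ have length at most $g$, the ancestral second moment is at most $\tau$, and $\eta\max_i\delta_i\le4\rho_*$. The following hold for a universal constant $\gamma>0$.
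\begin{enumerate}[(i)]
\item Suppose $\tau\ge g$ and $\eta^2\tau\le g\sqrt m$. There is a family of such models, all with the same unrooted tree and edge lengths, on which $\max_i|\widehat\delta_i-\delta_i|\le\gamma\rho_*$ is unattainable. It is also unattainable to report only clades, and among them all those with stem at least $\gamma\min(g,\rho_*)$ and depth at least $\gamma\rho_*$.
\item There is a family of such models, with $C_r^k=0$ for all $k$, on which $\max_i|\widehat\delta_i-\delta_i|\le\gamma\eta g$ is unattainable. It is also unattainable to report only clades, and among them all those with stem at least $\gamma\eta g$ and depth at least $g$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pflower}. If $\tau<g$, then $\rho_*\le3\eta g$ and (ii) applies. Hence, for $\eta J\le1$ and $\eta^2\tau\le g\sqrt m$, the additive error and both thresholds in Theorem~\ref{main} have the optimal order in $n,m,g,\tau,t,\kappa$ and $\alpha$.

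For $\eta J>1$, the upper and lower bounds differ by at most the factor $1+\eta J$, and we do not know whether it can be removed. We do not claim that the relative error $\eta\delta_i$ is optimal. The numerical constants have not been optimised.

\section{A new estimator}\label{est}

For $w\in\mathbb R^m$, let $w(e)$ be the sum of the entries of $w$ over the leaves below the edge $e$ of $T$, and let $w(r)$ be the sum of all entries. Define
\begin{equation}\label{B}
B(w,w')=\tau w(r)w'(r)+\sum_e\ell_ew(e)w'(e),\qquad\|w\|^2=B(w,w).
\end{equation}
By (A1) and (A3), $B(w,w')$ is the average of $\E[(w\cdot X^k)(w'\cdot X^k)]$ over the second half. For two contrasts, the same is true of the first half. If at least one of the vectors is a contrast, then $B(w,w')=w^\top Vw'$.

We estimate $B$ on a given half by a trimmed mean. Put $L=9\log(m/\alpha)$. Among the products $(w\cdot X^k)(w'\cdot X^k)$, replace the $\lfloor3tL\rfloor$ of largest absolute value by zero, and let $\widehat B(w,w')$ be the average. The corresponding lower confidence bound is
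\[\underline B(w,w')=\widehat B(w,w')-2\eta\sqrt{\widehat B(w,w)\,\widehat B(w',w')}.\]
A \emph{quadruple} is a tuple $(a,b,c,d)$ of leaves with $\{a,b\}\cap\{c,d\}=\emptyset$. We allow $a=b$ and $c=d$.

\paragraph{Weights, from the first half}
To each quadruple we attach a probability vector $w(a,b,c,d)$. If $a=b$, it is $e_a$. Otherwise, let $A$ consist of $a$ and all leaves $x$ with
\[\underline B(e_a-e_b,e_x-e_c)>0\quad\text{and}\quad\underline B(e_a-e_b,e_x-e_d)>0 .\]
For $x,y\in A$, put
\[M_{xy}=B(e_x-e_b,e_y-e_c),\qquad\phi_x=\|e_x-e_b\|^2+\|e_x-e_c\|^2=|xb|+|xc|,\]
and let $\widehat M,\widehat\phi$ be the estimates obtained from $\widehat B$. Then $w(a,b,c,d)$ is a minimiser of
\begin{equation}\label{LP}
\Psi(w)=\max_{x\in A}\big[(\widehat Mw)_x-\eta\widehat\phi_x\big]+3\eta\,\widehat\phi\cdot w
\end{equation}
over probability vectors on $A$. This is a linear program. For a given quadruple, write
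\[w_a=w(a,b,c,d),\quad w_b=w(b,a,c,d),\quad w_c=w(c,d,a,b),\quad w_d=w(d,c,a,b).\]

\paragraph{Statistics, from the second half}
For each quadruple, compute the lower confidence bounds $\underline F,\underline P,\underline R$ for
\[F=B(w_a-w_c,w_b-w_d),\quad P=B(e_a-w_b,e_a-w_c),\quad R=B(w_a,w_b-w_c).\]
The first two are weighted $F_4$- and $F_3$-statistics \citep{Patterson}. Only $R$ involves the ancestral frequencies.

\paragraph{Distances to the root}
Let $\widehat\delta_a$ be the largest of $0$ and the numbers $\underline P+\underline R$, taken over the quadruples that start with $a$ and have $\underline R>0$.

\paragraph{Clades}
Attach an extra leaf $0$ to the root of $T$. For four distinct leaves, let $ab|cd$ be the statement that $[a,b]$ and $[c,d]$ have no common vertex. Start with the statements $ab|cd$ from quadruples of distinct leaves with $\underline F>0$, and the statements $ab|c0$ from quadruples with $a\ne b$ and $\underline R>0$. Close this set under the symmetries $ab|cd=ba|cd=cd|ab$ and the rule
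\begin{equation}\label{rule}
ab|cd\ \text{ and }\ ab|dx\quad\Longrightarrow\quad ab|cx\qquad(c\ne x).
\end{equation}
Call the result $\mathcal Q$. For $a\ne b$, form the candidate $S_{ab}=\{x\in\{1,\dots,m\}:ab|x0\notin\mathcal Q\}$. Report a candidate $S$ if $|S|<m$ and $a'b'|x0\in\mathcal Q$ for all distinct $a',b'\in S$ and all $x\in\{1,\dots,m\}\setminus S$.

There are at most $m^4$ quadruples, so all steps take polynomial time.

\section{Proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}

We take $\eta_0\le1/2$. Apply Lemma~\ref{moment} to a SNP drawn uniformly from one half, with its index included in the conditioning. By (A1) and (A3), the average of $\E(w\cdot X^k)^4$ is at most $16\kappa\|w\|^4$. In the first half we need this only for contrasts. By the Cauchy--Schwarz inequality, Lemma~\ref{trim} and $24\sqrt{18}<102$,
\begin{equation}\label{acc}
|\widehat B(w,w')-B(w,w')|\le\eta\|w\|\|w'\|
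\end{equation}
fails with probability at most $3\exp(-L)$ for fixed $w,w'$.

The first half uses at most $m^4$ estimates. Given the first half, the weights are fixed, and the second half uses at most $9m^4$ estimates. As $30m^4\exp(-L)\le\alpha$, all of them satisfy \eqref{acc} with probability at least $1-\alpha$. From now on we work on this event. Estimated squared norms are then between $1/2$ and $3/2$ times their true values, so
\begin{equation}\label{lcb}
B(w,w')-4\eta\|w\|\|w'\|\le\underline B(w,w')\le B(w,w').
\end{equation}

Let $\ell(ab:cd)$ be the total length of the edges of $U$ that separate $\{a,b\}$ from $\{c,d\}$. By \eqref{B}, for any four leaves,
\begin{equation}\label{four}
B(e_a-e_c,e_b-e_d)=\ell(ab:cd)-\ell(ad:bc).
\end{equation}
Edges of the two kinds cannot both exist. In particular, \eqref{four} is positive only if $[a,b]$ and $[c,d]$ are disjoint.

We first show that the estimator makes no false claims, however poorly the weights are chosen.

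\begin{lemma}\label{sound}
The following hold for every quadruple.
\begin{enumerate}[(a)]
\item If $a\ne b$ and $x$ is in the support of $w_a$, then $[a,x]$ is disjoint from $[b,c]\cup[b,d]$.
\item If the four leaves are distinct, then $F=B(e_a-e_c,e_b-e_d)$.
\item If $R>0$, then $P+R\le\delta_a$. If also $a\ne b$, then $ab|c0$ is true.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of $A$, \eqref{lcb} and \eqref{four}. It holds for every element of $A$.

For (b), let $T_a$ be the subtree that contains $a$, at the vertex where the path from $a$ meets the tree spanned by $b,c,d$. Define $T_b,T_c,T_d$ likewise. These four subtrees are disjoint, and by (a) they contain the supports of the four weights. Choose leaves $a',b',c',d'$ from the supports. An edge in one of the subtrees, or joining it to the rest of $U$, cuts off at most one leaf from $(a,b,c,d)$ and at most one from $(a',b',c',d')$. It contributes to \eqref{four} for neither. Every other edge splits the two tuples in the same way. So \eqref{four} has the same value for both, and (b) follows by bilinearity.

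For (c), if $a=b$, then $P=0$ and $R=\sum_{e\in\Gamma_{ra}}\ell_e(1-w_c(e))\le\delta_a$. Otherwise, let $u$ be the vertex common to the three paths between $a,b,c$. By (a), the weights $w_a,w_b,w_c$ are supported in three different subtrees at $u$. Hence $P=|au|$ by \eqref{four}. The leaves below an edge outside $\Gamma_{ru}$ all lie in one subtree at $u$, so
\begin{equation}\label{R}
R=\sum_{e\in\Gamma_{ru}}\ell_e\,w_a(e)\big(w_b(e)-w_c(e)\big).
\end{equation}
If $c$ is below $u$, then $w_c(e)=1$ in every term, and $R\le0$. Thus $R>0$ implies that $c$ is not below $u$. Then $u$ is the last common ancestor of $a$ and $b$, and $ab|c0$ is true. Moreover, $R\le|ru|$, which gives $P+R\le\delta_a$.
\end{proof}

It follows that $\widehat\delta_a\le\delta_a$. The rule \eqref{rule} is valid because $[c,x]\subseteq[c,d]\cup[d,x]$, so all statements in $\mathcal Q$ are true. Let $S$ be reported, and let $v$ be the last common ancestor of $S$. Choose $a,b\in S$ with last common ancestor $v$. For $x\notin S$, the statement $ab|x0$ shows that $x$ is not below $v$. Hence $S$ is a clade, which proves (ii).

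Next we show that the weights are good. The definition of $g_p$ has the following consequences. An edge at distance $D$ from $p$ has length at most $g_p+D/J$. Since $J\ge2$ and $\eta\le1/2$,
\begin{equation}\label{lip}
g_q\le g_p+|pq|/J,\qquad G_q\le G_p+|pq|.
\end{equation}
If $D_j$ is the length of the first $j$ edges of a path from a vertex $p$, then $D_{j+1}+Jg_p\le(1+1/J)(D_j+Jg_p)$. Therefore,
\begin{equation}\label{short}
\begin{gathered}
\text{a path from $p$ with at most $J$ edges has length at most $2Jg_p$,}\\
\text{and each of its edges has length at most $3g_p$.}
\end{gathered}
\end{equation}
Every subtree at a vertex $u$ contains a leaf at most $1+\log_2m=J$ edges from $u$. Fix one, and call it the \emph{near leaf} of that subtree. It is within distance $2Jg_u$ of $u$.

The \emph{energy} of a probability vector $w$ at $u$ is $\sum_e\ell_ew_e^2$, where the sum is over the edges of $U$, and $w_e$ is the mass beyond $e$ as seen from $u$.

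\begin{lemma}\label{energy}
Consider a quadruple in which $[a,b]$ and $[c,d]$ are disjoint. Let $[u,u']$ be the path joining them, with $u\in[a,b]$. Put $\lambda=|uu'|$, and let $\Lambda$ be the largest distance between the four leaves. For any $p\in[u,u']$, the energies of $w_a,w_b$ at $u$ and of $w_c,w_d$ at $u'$ are at most
\[\mathcal E=K(G_p+\lambda+\eta\Lambda).\]
Consequently, taking $K\ge1$, each of $\|w_a-w_c\|^2$, $\|w_b-w_c\|^2$ and $\|w_b-w_d\|^2$ is at most $3\mathcal E$.
\end{lemma}

\begin{proof}
By symmetry and \eqref{lip}, it suffices to bound the energy of $w_a$ by $K(G_u+\eta\Lambda)$. The energy is zero if $a=b$, so let $a\ne b$. The set $A$ lies in the subtree at $u$ that contains $a$. By \eqref{four}, $M_{xy}$ is the length of $[u,x]\cap[u,y]$. Hence a probability vector $w$ on $A$ has energy $w^\top Mw$.

By \eqref{acc}, $|\widehat M_{xy}-M_{xy}|\le\eta(\phi_x+\phi_y)/2$ and $\phi_x/2\le\widehat\phi_x\le3\phi_x/2$. The maximum in \eqref{LP} is at least the $w$-average of its terms. These facts give
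\begin{equation}\label{sandwich}
w^\top Mw\le\Psi(w)\le\max_{x\in A}(Mw)_x+5\eta\,\phi\cdot w .
\end{equation}
It remains to find one vector $w^\circ$ on $A$ for which the right side is small.

Put $\Lambda'=\Lambda+Jg_u$. Let $z$ be the first vertex on $[u,a]$ with $|uz|>7\eta\Lambda'$, or let $z=a$ if there is none. The last edge before $z$ starts within distance $7\eta\Lambda'$ of $u$. Therefore $|uz|$ and $g_z$ are both at most $K(g_u+\eta\Lambda')$.

Walk from $z$ away from $u$, choosing uniformly among the available edges, until a leaf is reached. A given vertex $j$ edges from $z$ is visited with probability at most $2^{-j}$. The walk thus takes more than $J$ steps with probability at most $m2^{-J}=1/2$. Let $w^\circ$ be the law of its endpoint, given that it takes at most $J$ steps. The mass of $w^\circ$ beyond the $j$th edge of any path leading on from $z$ is at most $2^{1-j}$.

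Let $x$ be in the support of $w^\circ$. By \eqref{short} and \eqref{lip}, $|xz|\le2Jg_z\le2\Lambda'$. Hence $|xb|,|xc|,|xd|\le3\Lambda'$. If $x\ne a$, then $z\ne a$, and
\[B(e_a-e_b,e_x-e_c)\ge|uz|>7\eta\Lambda'\ge4\eta\sqrt{|ab|\,|xc|}.\]
The same holds with $d$ in place of $c$, so $x\in A$ by \eqref{lcb}. Thus $w^\circ$ is supported on $A$, and $\phi\cdot w^\circ\le6\Lambda'$. By \eqref{short}, for every $y\in A$,
\[(Mw^\circ)_y\le|uz|+\sum_{j\ge1}3g_z2^{1-j}=|uz|+6g_z.\]
Now \eqref{sandwich} bounds the energy of $w_a$ by $\Psi(w^\circ)\le K(g_u+\eta\Lambda')=K(G_u+\eta\Lambda)$.

Finally, each of the three squared norms is the sum of two energies and $\lambda$.
\end{proof}

The next lemma is the only place where the size of the ancestral frequencies matters. Let $u\ne r$ be a vertex of $T$, and let $u'$ be a child of $r$ that does not lie on $[r,u]$. If $u'$ is a leaf, put $c=d=u'$. Otherwise, let $c,d$ be the near leaves of two subtrees below $u'$. If $u$ is a leaf, put $a=b=u$. Otherwise, let $b$ be the near leaf of a subtree below $u$, and let $a$ be any leaf in another subtree below $u$.

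\begin{lemma}\label{root}
Let $s=|ru|$, and let $\beta\ge s$ satisfy $\delta_a\le\beta+2Jg_u$. For the quadruple just described,
\begin{align}
\underline R&\ge s-K\big(\rho+\eta\beta+\eta\sqrt{\tau s}\big),\label{R1}\\
\underline P&\ge|au|-K(\rho+\eta\beta+\eta\delta_a).\label{P1}
\end{align}
Moreover, there is a universal constant $K_1$ such that $\underline R>0$ whenever $s>K_1(\rho+\eta\beta)$.
\end{lemma}

\begin{proof}
The path joining $[a,b]$ and $[c,d]$ is $[u,u']$. It contains $r$ and has length $\lambda\le s+g_r$. By \eqref{lip} and \eqref{short}, all four leaves are within distance $K(\beta+Jg_r)$ of $r$. Lemma~\ref{energy} with $p=r$ therefore applies, with
\[\mathcal E\le K(G_r+s+\eta\beta).\]
The weights $w_a,w_b$ are supported below $u$, and $w_c$ is supported below $u'$. So every term of \eqref{R} equals $\ell_e$, and $R=s$. This is also true when $u$ is a leaf. By \eqref{B}, $\|w_a\|^2\le\tau+s+\mathcal E\le\tau+2\mathcal E$. Hence \eqref{lcb} gives
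\[s-\underline R\le4\eta\sqrt{3\mathcal E(\tau+2\mathcal E)}\le K\eta\big(\mathcal E+\sqrt{\tau\mathcal E}\big).\]
Here $\eta\mathcal E\le K(\rho+\eta\beta)$, and
\[\eta\sqrt{\tau\mathcal E}\le K\Big(\eta\sqrt{\tau G_r}+\eta\sqrt{\tau s}+\sqrt{(\eta^2\tau)(\eta\beta)}\Big)\le K\big(\rho+\eta\beta+\eta\sqrt{\tau s}\big).\]
This proves \eqref{R1}. Next, $P=|au|$, and both vectors in the definition of $P$ have squared norm at most $\delta_a+2\mathcal E$. This proves \eqref{P1}. The last claim follows from \eqref{R1}, since $K\eta\sqrt{\tau s}\le s/2+K^2\rho/2$.
\end{proof}

\paragraph{Proof of (i)}
Fix a leaf $a$, and put $\xi=K_1(\rho+\eta\delta_a)$. If $\delta_a\le\xi$, the claim follows from $\widehat\delta_a\ge0$. Otherwise, let $u$ be the first vertex on $[r,a]$ with $s=|ru|>\xi$. Then $s\le2\xi+g_r$, so
\[\eta\sqrt{\tau s}\le\eta\sqrt{\tau g_r}+\eta^2\tau+\xi/2\le\rho+\xi .\]
Apply Lemma~\ref{root} with $\beta=\delta_a$. It gives $\underline R>0$ and
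\[\widehat\delta_a\ge\underline P+\underline R\ge|au|+s-K(\rho+\eta\delta_a)=\delta_a-K(\rho+\eta\delta_a).\]

\paragraph{Proof of (iii)}
Let $S$ be the clade below $v$, and let $S'=\{1,\dots,m\}\setminus S$. Deleting the edge of $U$ that separates $S$ from $S'$ leaves two sides. At each inner vertex of $U$, consider the subtrees that point away from this edge. Call the near leaves of any two of them a \emph{local pair} at that vertex. By induction on subtrees, the local pairs on the side of $S$ form a connected graph on $S$, and likewise for $S'$.

Let $a,b$ be a local pair at $u$ on the side of $S$, and let $c,d$ be a local pair at $u'$ on the other side. The path $[u,u']$ contains $v$, and its length $\lambda$ is at least the stem of $S$. By \eqref{lip} and \eqref{short}, $\Lambda\le K(\lambda+Jg_v)$. Lemma~\ref{sound}(b) gives $F=\lambda$. Lemma~\ref{energy} with $p=v$ then gives
\[\underline F\ge\lambda-K\eta(G_v+\lambda).\]
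This is positive if $\eta_0$ is small and the stem exceeds a large multiple of $\eta G_v$. Hence $ab|cd\in\mathcal Q$.

Now fix a child of $r$ that does not lie on $[r,v]$, and let $c_0\in S'$ be the leaf $c$ chosen for it in Lemma~\ref{root}. For a local pair $a,b$ at $u$ on the side of $S$, that lemma applies with $\beta=s=|ru|\ge|rv|$. If $K_1\eta_0\le1/2$ and $|rv|>2K_1\rho$, then $\underline R>0$. Hence $ab|c_00\in\mathcal Q$.

The local pairs in $S'$, together with $\{c_0,0\}$, form a connected graph on $S'\cup\{0\}$. Fix an edge $\{c,d\}$ of this graph. By \eqref{rule} and the connectedness of $S$, we have $ab|cd\in\mathcal Q$ for all distinct $a,b\in S$. Fixing $a,b$ and using \eqref{rule} again gives $ab|x0\in\mathcal Q$ for all $x\in S'$. If $a,b$ have last common ancestor $v$, then $ab|x0$ is false for every other $x\in S$. So $S=S_{ab}$ is a candidate, and it is reported. \qed

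\subsection{Proof of Theorem~\ref{lower}}\label{pflower}

Let $Q_0,\dots,Q_N$, with $N\ge m^{1/3}$, be laws of a single SNP with independent centred Gaussian variables in \eqref{model}. From each we build a model for $n$ SNPs. Cut each half into $\lceil n/(2t)\rceil$ runs of at most $t$ SNPs. Within a run, all SNPs equal $\zeta\sqrt{\kappa/3}\,Y$, where $Y\sim Q_j$ and $\zeta$ is an independent Bernoulli variable with mean $3/\kappa$. Different runs are independent. Then (A1)--(A3) hold, with the edge lengths of $Q_j$.

Since $\eta\le1$, we have $n\ge2t$, and there are at most $2n/t$ runs. Revealing the $\zeta$'s shows that the Kullback--Leibler divergence of model $j$ from model $0$ is at most $6n\,\KL(Q_j\|Q_0)/(\kappa t)$. By Lemma~\ref{fano}, no procedure identifies $j$ with probability $1-\alpha$ under every model if
\begin{equation}\label{test}
\max_j\KL(Q_j\|Q_0)<\frac{\kappa t\log(m/\alpha)}{72n}=\gamma_0\eta^2,\qquad\gamma_0=\frac1{72\cdot102^2}.
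\end{equation}

\paragraph{Proof of (i)}
Put $\sigma=\gamma_0\eta^2\tau$. Let $s=\sqrt{\sigma g}$ if $\sigma\le g$, and $s=g\lfloor\sigma/g\rfloor$ otherwise. Then
\[\tfrac12\max(\sqrt{\sigma g},\sigma)\le s\le\rho_* .\]
Since $\tau\ge g$, it follows that $s\ge\gamma_0\rho_*/6$. Put $k=\lceil s/g\rceil\le\sqrt m$ and $N=\lfloor\sqrt m\rfloor\ge3$.

All edges of $U$ have length $g$. From a central vertex $o$ there are $N$ legs. Each leg is a path of $k$ edges that ends in a leaf, with one further leaf attached to each of its $k-1$ interior vertices. The remaining $m-Nk$ leaves are attached to $o$. The diameter is at most $2(s+g)$, so $\eta\delta_i\le4\rho_*$ for every position of the root.

Under $Q_0$ the root is $o$, and $C_r$ has variance $\tau$. Under $Q_j$ the root is the point $p_j$ at distance $s$ along leg $j$. If $p_j$ divides its edge into parts $s_1,s_2$, then $C_r$ has variance $\tau-s_1s_2/g\in[0,\tau]$. (If $p_j$ is the end of the leg, that leaf is joined to the root by an edge of length zero.)

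Reveal the values at all vertices of $U$, which can only increase the divergence. Under every $Q_j$, the differences $Z_e$ along the edges of $U$ are independent $\mathrm{Normal}(0,g)$ variables. Given these, the value at $o$ is normal with variance $\tau$. Indeed, conditioning on the difference along the root edge leaves a residual variance $s_1s_2/g$, which is the amount removed from $C_r$. The conditional mean is $0$ under $Q_0$. Under $Q_j$ it is $\sum_e\pm(s_e/g)Z_e$, where $s_e$ is the length of $e\cap[o,p_j]$. Therefore,
\[\KL(Q_j\|Q_0)\le\frac1{2\tau}\sum_e\frac{s_e^2}{g}\le\frac\sigma{2\tau}<\gamma_0\eta^2,\]
and \eqref{test} holds.

Any two of the roots are at distance at least $s$. So an estimate with $\max_i|\widehat\delta_i-\delta_i|<s/2$ would identify $j$. The set of leaves outside leg $j$ is a clade under $Q_j$, with stem $\min(s,g)$ and depth $s$, and it is not a clade under any other member of the family. Reporting it without false clades would also identify $j$. This proves (i).

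\paragraph{Proof of (ii)}
Let $C_r=0$. Under $Q_0$, the root has two children: the leaf $m$ at distance zero, and a vertex $o$ at distance $g$. The other leaves are joined to $o$ by edges of length $g$. Put $s=\sqrt{\gamma_0}\,\eta g/2$ and $N=\lfloor(m-1)/2\rfloor$. Under $Q_j$, an edge of length $s$ is inserted between $o$ and the two edges leading to the leaves $2j-1$ and $2j$. In all cases $\delta_i\le3g$. Revealing the value at $o$ gives
\[\KL(Q_j\|Q_0)\le\tfrac12\big(2s/g-\log(1+2s/g)\big)\le s^2/g^2<\gamma_0\eta^2 .\]
The vectors $(\delta_i)$ of any two models differ by $s$ in some entry. The set $\{2j-1,2j\}$ is a clade only under $Q_j$, where it has stem $s$ and depth at least $g$. The claim follows as in (i). \qed

\section{Auxiliary results}

The three lemmas below are of a standard kind, and we prove them for completeness. For sub-Gaussian bounds on trimmed means of independent data, see \citet{LM} and \citet{OOR}. The use of H\"older's inequality for dependent data follows \citet{Janson}. The last lemma is a form of Fano's inequality.

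\begin{lemma}\label{moment}
If $\E(D_j\mid D_0,\dots,D_{j-1})=0$ for $j\ge1$, then $\|\sum_jD_j\|_{L^4}^2\le4\sum_j\|D_j\|_{L^4}^2$.
\end{lemma}

\begin{proof}
Suppose $\E(D\mid Y)=0$, and put $a=\|Y\|_{L^4}^2$, $b=\|D\|_{L^4}^2$. Since $\E(Y^3D)=0$, H\"older's inequality gives
\[\E(Y+D)^4\le a^2+6ab+4a^{1/2}b^{3/2}+b^2\le a^2+8ab+3b^2\le(a+4b)^2.\]
The claim follows by induction.
\end{proof}

\begin{lemma}\label{trim}
Let $Z_1,\dots,Z_N$ be partitioned into $t$ classes of mutually independent variables, and let $N^{-1}\sum_k\E Z_k^2\le\sigma^2$. Let $\widehat Z$ be their average after the $\lfloor3tL\rfloor$ of largest absolute value are replaced by zero. With probability at least $1-3\exp(-L)$,
\[\Big|\widehat Z-\frac1N\sum_k\E Z_k\Big|\le6\sigma\sqrt{tL/N}.\]
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Put $b=\sigma\sqrt{N/(tL)}$, so that $\sum_k\E Z_k^2\le tLb^2$. If $W_k$ is a function of $Z_k$, then H\"older's inequality over the classes gives
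\[\E\exp\Big(\frac1t\sum_kW_k\Big)\le\prod_k\big(\E\exp W_k\big)^{1/t}.\]
First let $W_k$ be the indicator of $|Z_k|>b$. Then $\E\exp W_k\le\exp(2\E W_k)$ and $\sum_k\E W_k\le tL$. By Markov's inequality, $\sum_kW_k\le3tL$ except with probability $\exp(-L)$.

Next let $Y_k=Z_k\mathbf 1\{|Z_k|\le b\}$ and $W_k=\pm Y_k/b$. As $|W_k|\le1$, we have $\E\exp W_k\le\exp(\E W_k+\E W_k^2)$, and $\sum_k\E W_k^2\le tL$. Hence $|\sum_k(Y_k-\E Y_k)|\le2tLb$, except with probability $2\exp(-L)$.

On these events, all terms of absolute value above $b$ are removed, so $|N\widehat Z-\sum_kY_k|\le3tLb$. Finally, $\sum_k|\E Z_k-\E Y_k|\le\sum_k\E Z_k^2/b\le tLb$. The three bounds add up to $6tLb$.
\end{proof}

\begin{lemma}\label{fano}
Let $\alpha\le1/4$, and let $A_0,\dots,A_N$ be disjoint events with $P_j(A_j)\ge1-\alpha$ for probability measures $P_0,\dots,P_N$. Then $\max_j\KL(P_j\|P_0)\ge\frac14\log(N/\alpha)$.
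\end{lemma}

\begin{proof}
Some $j\ge1$ has $P_0(A_j)\le\alpha/N$. Passing to the indicator of $A_j$ gives $\KL(P_j\|P_0)\ge(1-\alpha)\log(N/\alpha)-\log2$. Now use $\log2\le\frac12\log(N/\alpha)$.
\end{proof}

\end{document}
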